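\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}
\usepackage{tikz}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proofof}[1]{\begin{proof}[\upshape\bfseries Proof of #1]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\De}{\mathcal{D}}
\newcommand{\Sat}{\mathcal{S}}
\newcommand{\claimend}{\hfill$\checkmark$\par\medskip}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\theta}{\vartheta}

\begin{document}

\title{Sharp Utilization Thresholds for Finite Nash Equilibria\\
  in Balanced Traffic Networks with Multiple Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
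  \noindent Finitely many populations of vehicles, starting from $k$
  origins, choose among all the paths of a network. Each population
  has its own continuous road costs, which are finite exactly when the
  total load of the road is below its capacity. We ask how much of the
  capacity of the network can be used if a Nash equilibrium with
  finite costs has to exist, whatever these costs are. When incoming
  and outgoing capacities agree at every junction, the answer is the
  fraction $2^{1/k}-1$, independently of the size of the network. On
  two way roads with equal capacities in the two directions, it is
  $3/4$ for two populations and $1/2$ for two origins. When the two
  directions share one capacity, it is $1/(2k-1)$. These four
  constants are sharp, already for queueing costs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Several \emph{populations} of drivers share a road network. Each
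population has an origin, a destination and its own way of measuring
the \emph{cost} of a road. Each road has a \emph{capacity}, and its
cost becomes infinite for everybody when the total traffic reaches
that capacity. At a \emph{Nash equilibrium}, all drivers follow routes
that are cheapest for their own population.

Colombo, Giuzzi and Marcellini~\cite[Theorem~2.7]{CGM} obtain a Nash
equilibrium from the mere continuity of the costs, allowing the value
$+\infty$. Their theorem does not say whether anybody arrives: a state
in which every route contains a full road is a Nash equilibrium. This
may be the only kind of equilibrium there is, even if the demand is an
arbitrarily small fraction of what the network could carry, see
\S~\ref{subsec:unbalanced}.

The network in that example is very lopsided, while most real roads
can be traveled in both directions. We therefore ask the following
question. \emph{On a network of two way roads, is there a margin of
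  spare capacity that ensures a Nash equilibrium with finite costs,
  whatever the costs and however large the network? If so, what is the
  least such margin?}

Call \emph{utilization} the least $\rho$ such that a planner can route
all the vehicles filling no road beyond the fraction $\rho$ of its
capacity. Let all paths be open to all populations, and let there be
$k$ origins. We prove that an equilibrium with finite costs exists as
soon as $\rho$ is below the value in the following table, and that
none of these values can be increased.
\begin{center}
  \begin{tabular}{l|l|c}
    Network & Populations & Threshold \\ \hline
    balanced & any number, $k$ origins & $2^{1/k}-1$ \\
    two way roads & two & $3/4$ \\
    two way roads & any number, two origins & $1/2$ \\
    shared roads & any number, $k$ origins & $1/(2k-1)$
  \end{tabular}
\end{center}
A network is \emph{balanced} if the incoming capacity equals the
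outgoing one at each junction. As suggested in~\cite[Section~5]{CGM},
a \emph{two way} road is a pair of independent opposite roads, to
which we give the same capacity. On a \emph{shared} road, the two
directions compete for a single capacity. Two way networks are
balanced, and we show that with $k\geq3$ origins their threshold lies
between $2^{1/k}-1>(\ln 2)/k$ and $1/k$. We do not determine its exact
value.

When all populations have the same increasing costs, depending on the
total load, equilibria minimize a convex potential~\cite{BMW} and the
condition $\rho<1$ suffices; costs that blow up at capacity are
treated in~\cite{Daganzo}. Without a potential, existence for finite
costs goes back at least to~\cite{BraessKoch}. Besides~\cite{CGM}, the
closest work is that of Orda, Rom and Shimkin~\cite{ORS}, on finitely
many players who split their traffic. They allow infinite costs and
exclude them at equilibrium by \emph{assuming} that, whenever some
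costs are infinite, one of the affected players can make its own cost
finite. The conditions above involve only $\rho$ and $k$, and also
apply to that game with queueing costs, see Remark~\ref{rem:atomic}.

Capacities are treated as side constraints in~\cite{CSS,LP}, with a
correspondingly weaker notion of equilibrium. A loss of throughput due
to selfish routing is found in~\cite{TFK} in a different model, where
a full road has a finite travel time. We are not aware of earlier
bounds on the utilization that are uniform both in the network and in
the population dependent costs. The number $2^{1/k}-1$ is familiar
from the scheduling bound of Liu and Layland~\cite{LL}, which is not
used below.

Section~\ref{sec:frame} describes the model and states the results.
Section~\ref{sec:cases} constructs the networks showing that the
constants are sharp. The proofs are in Section~\ref{sec:proofs}, and
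Section~\ref{sec:concl} lists what remains open.

\section{Formal Framework and Existence Results}
\label{sec:frame}

A network $\mathcal N$ consists of finitely many junctions and of
roads $r_1,\ldots,r_N$, each joining two distinct junctions. Parallel
roads are allowed. The road $r_h$ has capacity
$c_h\in\left]0,+\infty\right[$. Unless otherwise stated, roads are one
way. For a set $W$ of junctions, $\partial^+W$ and $\partial^-W$ are
the sets of roads leaving and entering $W$. We identify roads with
their indices and write $f(\mathcal A)=\sum_{h\in\mathcal A}f_h$ for
$f\in\R^N$. We deal with three classes of networks.
\begin{description}
\item[(B)] \emph{Balanced}: $c(\partial^+\{v\})=c(\partial^-\{v\})$ at
  every junction $v$.
\item[(T)] \emph{Two way}: the roads are grouped in pairs. The two
  roads in a pair, each called the \emph{reverse} of the other, have
  the same end points, opposite orientations and equal capacities.
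\item[(S)] \emph{Shared}: each road can be traveled in both
  directions, and its load counts the vehicles in both.
\end{description}
Clearly, \textbf{(T)} implies \textbf{(B)}, and \textbf{(B)} implies
$c(\partial^+W)=c(\partial^-W)$ for every $W$.

There are $m$ populations. Population $p$ has size $d_p>0$, origin
$\Or_p$ and destination $\De_p\neq\Or_p$. Its \emph{routes} are all
the paths from $\Or_p$ to $\De_p$ with no repeated junction, and we
assume there is at least one. Throughout,
\begin{displaymath}
  k=\min\left\{\sharp\{\Or_1,\ldots,\Or_m\},\;
    \sharp\{\De_1,\ldots,\De_m\}\right\}.
\end{displaymath}
Set $\Gamma^p_{hi}=1$ if $r_h$ belongs to the $i$-th route of $p$, and
$\Gamma^p_{hi}=0$ otherwise. A \emph{state} is
$\theta=(\theta^1,\ldots,\theta^m)$, where $\theta^p$ is a probability
vector on the routes of $p$. It determines the load of each
population, the total load and the \emph{slack}:
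\begin{displaymath}
  \eta^p=d_p\,\Gamma^p\,\theta^p\,,\qquad
  \sigma=\sum_{p=1}^m\eta^p\,,\qquad
  s=c-\sigma\,.
\end{displaymath}
Population $p$ \emph{uses} its $i$-th route if $\theta^p_i>0$, and the
road $r_h$ if $\eta^p_h>0$. A road is \emph{saturated} if $s_h=0$. A
state is \emph{fluid} if $s_h>0$ for all $h$. The \emph{utilization}
is
\begin{equation}
  \label{eq:rho}
  \rho=\min_\theta\,\max_h\,\frac{\sigma_h}{c_h}\,,
\end{equation}
so that fluid states exist if and only if $\rho<1$. Note that $\rho$
is the value of a linear program and does not depend on the costs.

The cost of $r_h$ for population $p$ is $\tau^p_h(\eta_h)$, where
$\eta_h=(\eta^1_h,\ldots,\eta^m_h)$. The existence results need only
the following assumption, which requires no monotonicity.
\begin{description}
\item[(C)] Each $\tau^p_h\colon\R_+^m\to\R_+\cup\{+\infty\}$ is
  continuous, and it is finite exactly where $\sigma_h<c_h$.
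\end{description}
All our counterexamples use a particular case of~\textbf{(C)}, namely
\emph{queueing costs}.
\begin{description}
\item[(Q)] For suitable constants $a^p_h>0$, we have
  $\tau^p_h=a^p_h/(c_h-\sigma_h)$ if $\sigma_h<c_h$, and
  $\tau^p_h=+\infty$ otherwise.
\end{description}
These costs are increasing, convex and smooth where finite, as
required in conditions~(C1) and~(C2) of~\cite{CGM}. There, the sizes
$d_p$ are absorbed in the cost functions. The cost of the $i$-th route
of $p$ is the sum $T^p_i(\theta)$ of the costs of its roads. The next
definition is equivalent to~\cite[Definition~2.2]{CGM}.

\begin{definition}
  A state $\theta$ is a \emph{Nash equilibrium} if $\theta^p_i>0$
  implies $T^p_i(\theta)\leq T^p_j(\theta)$, for all $p,i,j$.
\end{definition}

\noindent At a fluid Nash equilibrium all costs are finite. At any
other Nash equilibrium some population uses a road of infinite cost,
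so that \emph{all} its routes have infinite cost.

\begin{theorem}
  \label{thm:B}
  Let \textup{\textbf{(B)}} and \textup{\textbf{(C)}} hold. If
  \begin{displaymath}
    \rho<2^{1/k}-1\,,
  \end{displaymath}
  then there exists a fluid Nash equilibrium. For every $k\geq1$ there
  is a balanced network with $k$ populations, queueing costs and
  $\rho=2^{1/k}-1$ that has no fluid Nash equilibrium.
\end{theorem}

With two populations and $k=2$, this threshold is $\sqrt2-1$. Two way
roads do considerably better. On them, also the number of populations
matters.

\begin{theorem}
  \label{thm:T}
  Let \textup{\textbf{(T)}} and \textup{\textbf{(C)}} hold. There
  exists a fluid Nash equilibrium in each of the following cases:
  \begin{enumerate}[label=\textup{\textbf{(T\arabic*)}}]
  \item\label{it:T1} $m=2$ and $\rho<3/4$;
  \item\label{it:T2} $k=2$ and $\rho<1/2$.
  \end{enumerate}
  There are two way networks with queueing costs and no fluid Nash
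  equilibrium such that:
  \begin{enumerate}[label=\textup{\textbf{(T\arabic*)}},start=3]
  \item\label{it:T3} $m=2$ and $\rho\leq 3n/(4n-1)$, for any given
    integer $n\geq1$;
  \item\label{it:T4} $m=2k$ and $\rho\leq1/k$, for any given $k\geq2$.
  \end{enumerate}
  In particular, the constants $3/4$ and $1/2$ cannot be increased.
\end{theorem}

Shared roads are the simplest case of the interaction between opposite
directions proposed in~\cite[Section~5]{CGM}.

\begin{theorem}
  \label{thm:S}
  Let \textup{\textbf{(S)}} and \textup{\textbf{(C)}} hold. If
  $\rho<1/(2k-1)$, then there exists a fluid Nash equilibrium. For
  every $k\geq1$ there is a network of shared roads with $k$
  populations, queueing costs and $\rho=1/(2k-1)$ that has no fluid
  Nash equilibrium.
\end{theorem}

The following auxiliary notion removes the costs from the problem.

\begin{definition}
  \label{def:jam}
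  A state is a \emph{jam} if $\sigma_h\leq c_h$ for all $h$, the set
  $\Sat$ of saturated roads is not empty, and for each $p$ there are
  \emph{lengths} $\ell^p\in\R_+^N$, positive on $\Sat$ and zero
  outside $\Sat$, such that every route used by $p$ has minimal
  $\ell^p$--length among the routes of $p$. The jam is \emph{coherent}
  if the lengths can be chosen so that all the populations using a
  road give it the same length.
\end{definition}

\noindent The next two lemmas hold on all networks, of one way or of
shared roads.

\begin{lemma}
  \label{lem:limit}
  Let \textup{\textbf{(C)}} hold and $\rho<1$. If there is no fluid
  Nash equilibrium, then there is a jam.
\end{lemma}

\begin{lemma}
  \label{lem:queue}
  If there is a coherent jam, then there are queueing costs with no
  fluid Nash equilibrium.
\end{lemma}

\noindent What remains, and is the substance of the three theorems, is
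an extremal problem: how small can the utilization of a jammed network
be?

\section{Specific Cases}
\label{sec:cases}

We now construct coherent jams with low utilization. Most of them are
of the following kind. Call a state \emph{rigid} if $\sigma\leq c$,
some road is saturated, each population $p$ uses a single route
$\gamma_p$, and
\begin{description}
\item[(R)] every route of $p$ consisting only of roads of $\gamma_p$
  and of unsaturated roads contains all the saturated roads of
  $\gamma_p$.
\end{description}
A rigid state is a coherent jam: take $\ell^p_h=1$ on the saturated
roads of $\gamma_p$ and $\ell^p_h=N$ on the other saturated roads.

New junctions may help the planner while leaving a state rigid. By
\emph{link} we mean a road or, under~\textbf{(T)}, a road together
with its reverse. Given a rigid state, a \emph{coloring} assigns
colors to some of the links so that all the roads in colored links are
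saturated, at least two colors occur, and no population uses links of
two different colors. The \emph{hub network} is obtained by cutting
each colored link into two halves, which keep its capacity, and
merging all the midpoints into one junction, the hub.

\begin{lemma}
  \label{lem:cross}
  Let $\mathcal N$ satisfy \textup{\textbf{(B)}},
  \textup{\textbf{(T)}} or \textup{\textbf{(S)}}, and have a rigid
  state with a coloring. Then there is a network in the same class,
  with the same populations, that has a rigid state and whose
  utilization is at most that of the hub network.
\end{lemma}

\subsection{No Threshold without Balance}
\label{subsec:unbalanced}

Take two populations of size $1$ and two disjoint chains
$\gamma_1,\gamma_2$, where $\gamma_p$ consists of $2n+1$ roads and
leads from $\Or_p$ to $\De_p$. For $\{p,q\}=\{1,2\}$ and for each of
the $n$ roads $v\to w$ in even position along $\gamma_q$, add the
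roads $\Or_p\to v$ and $w\to\De_p$. All capacities are $1$.

Let each population use its own chain. This state is rigid, since the
added roads take population $p$ either to $\De_q$, which has no exit,
or to a junction whose only exit belongs to $\gamma_q$. On the other
hand, spreading $p$ evenly over the $n$ routes $\Or_p,v,w,\De_p$ shows
that $\rho\leq1/n$. By Lemma~\ref{lem:queue}, no positive threshold
exists on general networks with $k=2$.

Adding all the reverse roads and forbidding their use shows that, in
Theorems~\ref{thm:B} and~\ref{thm:T}, it is also essential that all
paths be routes.

\subsection{Balanced Networks}
\label{subsec:B}

Let $k\geq2$, $\rho_k=2^{1/k}-1$ and $d_p=\rho_k\,(1+\rho_k)^{p-1}$
for $p=1,\ldots,k$. Then,
\begin{equation}
  \label{eq:sizes}
  d_1+\cdots+d_k=1
  \qquad\mbox{and}\qquad
  d_p/\rho_k=1+d_1+\cdots+d_{p-1}\,.
\end{equation}
Fix an integer $\nu\geq1+1/d_1$ and set $L=(2k-1)\,\nu$. The junctions
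are $0,1,\ldots,L$, with $\Or_p=(p-1)\,\nu$ and $\De_p=L-\Or_p$. The
network is the union of the following chains of roads:
\begin{displaymath}
  \begin{array}{lll}
    \mbox{the \emph{spine}:}
    & L\to L-1\to\cdots\to1\to0
    & \mbox{capacity } 1\,;
    \\
    \mbox{the $p$-th chain:}
    & 0\to\Or_p+1\to\Or_p+2\to\cdots\to\De_p-1\to L
    & \mbox{capacity } d_p\,,\mbox{ color } p\,.
  \end{array}
\end{displaymath}
It is balanced by~\eqref{eq:sizes}. Population $p$ follows the spine
from $\Or_p$ to $0$, then the $p$-th chain, then the spine from $L$ to
$\De_p$. The colored chains are saturated. The spine is not, because
population $1$ does not use it. Among the roads of the spine and of
the $p$-th chain, exactly one leaves $\{0,\ldots,v\}$ for each $v$
with $\Or_p\leq v<\De_p$, and each road of the $p$-th chain arises in
this way. Hence the state is rigid.

In the hub network, we send $d_p/\rho_k$ vehicles from each $\Or_p$ to
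the hub. For $p=1$, one unit takes the first roads of the $k$ colored
chains. For $p\geq2$, the chains $1,\ldots,p-1$ pass through $\Or_p$
and carry $d_1+\cdots+d_{p-1}$ vehicles to the hub. The remaining unit
descends the spine and leaves it, along the first chain, at the
$\nu-1$ junctions strictly between $\Or_{p-1}$ and $\Or_p$. This is
possible since $(\nu-1)\,d_1\geq1$.

Different populations use different roads, and only the first halves
of colored roads and the spine below $\Or_k$ are involved. The
symmetry $v\mapsto L-v$, with all orientations reversed, brings the
vehicles from the hub to their destinations, using only second halves
and the spine above $\De_k$. No capacity is exceeded. By
Lemma~\ref{lem:cross}, there is a balanced network with a coherent jam
and $\rho\leq2^{1/k}-1$.

\subsection{Two Way Roads with Two Populations}
\label{subsec:T2}

Here each population splits among several routes. Fix $n\geq1$ and let
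$d_1=d_2=3n$. The junctions are $\Or_1,\Or_2,\De_1,\De_2,E,E'$ and,
for $j=1,\ldots,n$, the junctions $A_j,B_j,U_j,Z_j,A'_j,B'_j,U'_j$.
The \emph{mirror} exchanges $\Or_1$ with $\Or_2$, $\De_1$ with
$\De_2$, $A_j$ with $B_j$ and $A'_j$ with $B'_j$, and fixes the other
junctions. The links are the following.
\begin{displaymath}
  \begin{array}{c|c|l}
    \mbox{Group} & \mbox{Capacity} & \mbox{Links} \\ \hline
    \mathrm{I} & n & \Or_1E,\ \Or_2E,\ E'\De_1,\ E'\De_2 \\
    \mathrm{I} & 1 & A_jE,\ B_jE,\ A_jU_j,\ B_jU_j,\
                     A'_jE',\ B'_jE',\ A'_jU'_j,\ B'_jU'_j \\ \hline
    \mathrm{II} & n & \Or_1U_1,\ \Or_2U_1,\ U'_n\De_1,\ U'_n\De_2 \\
    \mathrm{II} & 2n & U_jU'_j\,,\mbox{ and } U'_jU_{j+1}\mbox{ for } j<n \\
    \mathrm{II} & 2 & \Or_1A_j,\ \Or_2B_j,\ A_jZ_j,\ B_jZ_j,\
                      Z_jA'_j,\ Z_jB'_j,\ B'_j\De_1,\ A'_j\De_2
  \end{array}
\end{displaymath}
The figure shows the case $n=1$, with Group~I dashed.
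\begin{center}
  \begin{tikzpicture}[xscale=1.15,yscale=0.85]
    \node (O1) at (1,1.5) {$\Or_1$};
    \node (O2) at (1,-1.5) {$\Or_2$};
    \node (E) at (2,0) {$E$};
    \node (A) at (3,2) {$A_1$};
    \node (B) at (3,-2) {$B_1$};
    \node (U) at (4,0) {$U_1$};
    \node (Z) at (6,0) {$Z_1$};
    \node (Up) at (8,0) {$U'_1$};
    \node (Ap) at (9,2) {$A'_1$};
    \node (Bp) at (9,-2) {$B'_1$};
    \node (Ep) at (10,0) {$E'$};
    \node (D2) at (11,1.5) {$\De_2$};
    \node (D1) at (11,-1.5) {$\De_1$};
    \foreach \x/\y in {O1/E,O2/E,A/E,B/E,A/U,B/U,Ap/Ep,Bp/Ep,Ap/Up,Bp/Up,Ep/D1,Ep/D2}
    \draw[dashed,thick] (\x) -- (\y);
    \foreach \x/\y in {O1/U,O2/U,Up/D1,Up/D2,O1/A,O2/B,A/Z,B/Z,Z/Ap,Z/Bp,Bp/D1,Ap/D2}
    \draw[-stealth,thick] (\x) -- (\y);
    \draw[-stealth,thick] (U) to[bend left=45] (Up);
  \end{tikzpicture}
\end{center}
Population $1$ is distributed as follows, and population $2$ in the
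mirror way:
\begin{equation}
  \label{eq:routes}
  \begin{array}{ll}
    n \mbox{ along}
    & \Or_1,E,\Or_2,U_1,U'_1,\ldots,U_n,U'_n,\De_2,E',\De_1\,;
    \\
    1\mbox{, for each $j$, along}
    & \Or_1,A_j,E,B_j,Z_j,A'_j,E',B'_j,\De_1\,;
    \\
    1\mbox{, for each $j$, along}
    & \Or_1,A_j,U_j,B_j,Z_j,A'_j,U'_j,B'_j,\De_1\,.
  \end{array}
\end{equation}
The links in Group~I are saturated in both directions. Those in
Group~II are saturated in the direction in which they are written, and
empty in the other one. Let $x(v)$ be the position of $v$ in the list
\begin{displaymath}
  \Or_1,\ A_1,\ldots,A_n,\ E,\ \Or_2,\
  \left(U_j,B_j,Z_j,A'_j,U'_j\right)_{j=1,\ldots,n},\
  \De_2,\ E',\ B'_1,\ldots,B'_n,\ \De_1\,.
\end{displaymath}
Then $x$ increases along the routes~\eqref{eq:routes} and along the
links of Group~II, so that it decreases along every unsaturated road.
To a saturated road $v\to w$ assign the $\ell^1$--length
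$|x(w)-x(v)|$. Every road $v\to w$ now has length at least
$x(w)-x(v)$, with equality along~\eqref{eq:routes}. Hence these routes
have minimal length. Define $\ell^2$ through the mirror. The only
roads used by both populations are $U_jU'_j$ and $U'_jU_{j+1}$, and
they are fixed by the mirror. Thus the state is a coherent jam.

A planner can route $4n-1$ vehicles of population $1$ as follows:
\begin{displaymath}
  \begin{array}{ll}
    n-1 \mbox{ along}
    & \Or_1,U_1,U'_1,\ldots,U_n,U'_n,\De_1\,;
    \\
    2\mbox{, for each $j$, along}
    & \Or_1,A_j,Z_j,B'_j,\De_1\,;
    \\
    1\mbox{, for each $j$, along}
    & \Or_1,E,B_j,U_j,U'_j,B'_j,E',\De_1\,,
  \end{array}
\end{displaymath}
and as many of population $2$ in the mirror way. The two populations
share only the roads $U_jU'_j$, with total load $2n$, and
$U'_jU_{j+1}$, with total load $2n-2$. No capacity is exceeded, so
that $\rho\leq3n/(4n-1)$.

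\subsection{Two Way Roads with \texorpdfstring{$k$}{k} Origins}
\label{subsec:Tk}

Let $k\geq2$. The junctions are $v_j$ and $w_j$, with $j$ taken modulo
$k$. Join each $v_j$ to $w_j$ by a link of capacity $2$. For each
$i=1,\ldots,k$, add two chains of new links, of capacity $1$ and color
$i$, one through $v_{i+1},v_{i+2},\ldots,v_{i+k}$ and the other
through $w_{i+1},w_{i+2},\ldots,w_{i+k}$. To the color $i$ correspond
two populations of size $1$, which travel along these chains following
the routes
\begin{displaymath}
  v_{i+1},\ldots,v_{i+k},w_{i+k},\ldots,w_{i+1}
  \qquad\mbox{and}\qquad
  v_{i+k},\ldots,v_{i+1},w_{i+1},\ldots,w_{i+k}\,.
\end{displaymath}
All roads are saturated, except the roads $w_j\to v_j$. Each used
route visits all the junctions, and the unsaturated roads only lead
backwards along it. Hence the state is rigid.

For each $j$, a total of $2$ vehicles go from $v_j$ to $w_j$. Each
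junction is an end point of $2k-2$ colored links. Thus, for all $j$ at
once, the hub network carries $2k$ vehicles from $v_j$ to $w_j$:
$2k-2$ through the hub and $2$ directly. By Lemma~\ref{lem:cross},
there is a two way network with a coherent jam and $\rho\leq1/k$.

\subsection{Shared Roads}
\label{subsec:S}

Let $k\geq2$, and let the junctions be
$\Or_1,\ldots,\Or_k,\De_1,\ldots,\De_k$. Population $p$ has size $1$
and uses a chain of its own, made of shared roads of capacity $1$ and
color $p$, which goes from $\Or_p$ to $\De_p$ through all the other
junctions. All roads are saturated, so the state is rigid. Each
junction is an end point of $2k-1$ roads, so the hub network carries
$2k-1$ vehicles of each population. By Lemma~\ref{lem:cross}, there is
a network of shared roads with a coherent jam and $\rho\leq1/(2k-1)$.

\section{Proofs and Further Remarks}
\label{sec:proofs}

A fluid state $\theta$ is a Nash equilibrium if and only if, for every
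$p$ and for the loads $\tilde\eta$ of every other state,
\begin{equation}
  \label{eq:VI}
  \sum_{h=1}^N\tau^p_h(\eta_h)\,(\tilde\eta^p_h-\eta^p_h)\geq0\,.
\end{equation}
We use the Hartman--Stampacchia Theorem~\cite{HS}: if $K\subset\R^n$
is non-empty, compact and convex, and $F\colon K\to\R^n$ is
continuous, then there is $z\in K$ with $F(z)\cdot(z'-z)\geq0$ for all
$z'\in K$. Posing the variational inequality on a set cut out by
capacity constraints is the standard device of side constrained
models, see~\cite{CSS,LP}.

\begin{proofof}{Lemma~\ref{lem:limit}}
  Let $K_\epsilon$ be the set of states with $s_h\geq\epsilon$ for all
  $h$. For small $\epsilon>0$ it is non-empty, compact and convex, and
  the costs are finite and continuous on it. Hence there is
  $\theta_\epsilon\in K_\epsilon$, with loads $\eta_\epsilon$, such
  that
  \begin{equation}
    \label{eq:VIeps}
    \sum_{p,h}\tau^p_h(\eta_{\epsilon,h})\,
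    (\eta^p_h-\eta^p_{\epsilon,h})\geq0
    \qquad\mbox{for all }\theta\in K_\epsilon\,.
  \end{equation}
  Let $\epsilon\to0$ along a sequence for which
  $\theta_\epsilon\to\theta_*$. At $\theta_*$ no capacity is exceeded.
  Call $\Sat$ the set of its saturated roads.

  Fix $p$ and a probability vector $\theta^p$ such that
  $u=d_p\,\Gamma^p(\theta^p-\theta^p_*)$ satisfies $u_h\leq0$ for all
  $h\in\Sat$. Choose $t\in\left]0,1/2\right]$ so that $t\,u_h$ is less
  than the slack of $r_h$ at $\theta_*$, for all $h\notin\Sat$. For
  small $\epsilon$ we have $\theta^p_\epsilon\geq\theta^p_*/2$, and
  replacing $\theta^p_\epsilon$ by
  $\theta^p_\epsilon+t\,(\theta^p-\theta^p_*)$ gives a state in
  $K_\epsilon$. By~\eqref{eq:VIeps},
  \begin{equation}
    \label{eq:dir}
    \sum_h\tau^p_h(\eta_{\epsilon,h})\,u_h\geq0\,.
  \end{equation}
  If $\Sat$ were empty, this would apply to all $p$ and $\theta^p$,
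  and in the limit $\theta_*$ would be a fluid Nash equilibrium. Thus
  $\Sat\neq\emptyset$. By~\textbf{(C)}, the costs in~\eqref{eq:dir}
  tend to $+\infty$ for $h\in\Sat$ and stay bounded for $h\notin\Sat$.
  Therefore, $u\leq0$ on $\Sat$ implies $u=0$ on $\Sat$.

  Consider the convex cone in $\R^{\Sat}$ generated by the basis
  vectors $e_h$ and by the restrictions to $\Sat$ of the vectors
  $\Gamma^p(e_i-\theta^p_*)$, where $i$ ranges over the routes of $p$.
  It is finitely generated, hence closed. By the above, it does not
  meet the convex hull of the vectors $-e_h$. Strict separation gives
  $\ell^p\in\R^{\Sat}$, with positive entries, which is non-negative
  on the cone. Extend $\ell^p$ by zero. Then
  $\ell^p\cdot\Gamma^pe_i\geq\ell^p\cdot\Gamma^p\theta^p_*$ for all
  $i$: no route is shorter than the average of the used ones. Hence
  all used routes have minimal length, and $\theta_*$ is a jam.
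\end{proofof}

\begin{proofof}{Lemma~\ref{lem:queue}}
  Let $\theta_*$ be a coherent jam, with loads $\eta_*$ and total load
  $\sigma_*$. Call \emph{owners} of $r_h$ the populations using it at
  $\theta_*$. For $h\in\Sat$, let $\ell_h>0$ be the length given to
  $r_h$ by its owners, and set $\Lambda=\max_{p,h}\ell^p_h$. Fix
  $M>1+N\Lambda/\min_{h\in\Sat}\ell_h$. In~\textbf{(Q)}, take
  $a^p_h=1$ if $p$ is an owner of $r_h$, and $a^p_h=M$ otherwise.

  Assume that $\theta$ is a fluid Nash equilibrium, with slack $s$.
  Let $\alpha_h$ be the load put on $r_h$, at $\theta$, by the
  populations that do not own it. Let
  $\beta_h=\sigma_{*,h}-(\sigma_h-\alpha_h)$ be the decrease in the
  total load of its owners. Then $\beta_h\leq s_h+\alpha_h$, with
  equality for $h\in\Sat$. By~\eqref{eq:VI},
  \begin{displaymath}
    0\geq\sum_{p,h}\tau^p_h(\eta_h)\,(\eta^p_h-\eta^p_{*,h})
    =\sum_h\frac{M\,\alpha_h-\beta_h}{s_h}
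    \geq(M-1)\sum_h\frac{\alpha_h}{s_h}-N\,,
  \end{displaymath}
  so that $\alpha_h\leq N\,s_h/(M-1)$ for all $h$. Since $\theta_*$
  uses only routes of minimal length,
  \begin{displaymath}
    0\leq\sum_p\ell^p\cdot(\eta^p-\eta^p_*)
    \leq\sum_{h\in\Sat}(\Lambda\,\alpha_h-\ell_h\,\beta_h)
    \leq\sum_{h\in\Sat}\left(\frac{N\Lambda}{M-1}-\ell_h\right)s_h<0\,,
  \end{displaymath}
  a contradiction.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:cross}}
  A \emph{crossing} consists in inserting a new junction in each of
  two links of different colors and identifying the two new junctions.
  The pieces keep the capacity, the color and the loads of their link.
  This operation preserves each of \textbf{(B)}, \textbf{(T)} and
  \textbf{(S)}. No population uses both links, so each $\gamma_p$
  remains a route. All the roads at the new junction are saturated,
  and those in $\gamma_p$, if any, are the two pieces of a single
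  road. Hence no new route appears in~\textbf{(R)}, and the state
  remains rigid.

  Let $\rho_o$ be the utilization of the hub network, and take a state
  attaining it. Split the traffic through the hub into finitely many
  \emph{parcels}, each following one route and having size at most
  $\rho_o\min_hc_h$. View each colored link of $\mathcal N$ as a
  segment divided into three thirds.

  A parcel reaches the hub from an end point $v$ of a link $\alpha$,
  and leaves it towards an end point $w$ of a link $\beta$. Choose an
  interior point $v'$ of the third of $\alpha$ adjacent to $v$, and an
  interior point $w'$ of the third of $\beta$ adjacent to $w$. If
  $\alpha$ and $\beta$ have different colors, identify $v'$ with $w'$.
  Otherwise, choose an interval inside the middle third of a link of
  another color, and identify its initial point with $v'$ and its
  final point with $w'$. Do so for all parcels, choosing all points
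  distinct and all intervals disjoint. Each identification is a
  crossing.

  Now send each parcel from $v$ to $w$ through $v'$ and $w'$, and
  leave the rest of the traffic unchanged. A road in an outer third
  carries at most the load of the corresponding road of the hub
  network. A road in a middle third carries at most one parcel.
  Removing cycles from the resulting itineraries does not increase any
  load. Hence the new network has utilization at most $\rho_o$.
\end{proofof}

We now turn to the structure of jams. If every route of every
population in a set $I$ contains a road of $\mathcal A$,
then~\eqref{eq:rho} gives
\begin{equation}
  \label{eq:cut}
  \sum_{p\in I}d_p\leq\rho\;c(\mathcal A)\,.
\end{equation}
So we look for small sets of roads of this kind. Fix a jam; from now
on, loads and slacks refer to it.

Write $v\leadsto w$ if $w$ can be reached from $v$ along a, possibly
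empty, path of unsaturated roads. A \emph{cell} is a class of the
equivalence relation ``$v\leadsto w$ and $w\leadsto v$''. A set of
junctions is \emph{closed} if all the roads leaving it are saturated.
For a cell $X$, let $R(X)$ be the set of the junctions $w$ such that
$v\leadsto w$ for $v\in X$. Both $R(X)$ and $R(X)\setminus X$ are
closed unions of cells.

Let $\pi_p(v)\in[0,+\infty]$ be the $\ell^p$--distance from $\Or_p$ to
$v$. By Definition~\ref{def:jam},
\begin{align}
  \label{eq:P1}
  v\leadsto w
  & \implies \pi_p(w)\leq\pi_p(v)\,;
  \\
  \label{eq:P2}
  p\mbox{ travels along }r_h\mbox{ from }v\mbox{ to }w
  & \implies \pi_p(w)=\pi_p(v)+\ell^p_h<+\infty\,.
\end{align}

\begin{lemma}
  \label{lem:jam}
  Every jam has the following properties.
  \begin{enumerate}[label=\textup{\textbf{(J\arabic*)}}]
  \item\label{it:J1} If a used route visits $v$ and later $w$, and
    $v\leadsto w$, then it has no saturated road between $v$ and $w$.
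  \item\label{it:J2} A used route never returns to a cell it has left.
  \item\label{it:J3} Under \textup{\textbf{(T)}}, no population uses
    both a saturated road and its reverse.
  \item\label{it:J4} Under \textup{\textbf{(B)}}, if $W$ is closed,
    then $s(\partial^-W)$ is at most the total size of the populations
    with $\Or_p\in W$ and $\De_p\notin W$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By~\eqref{eq:P2}, $\pi_p$ does not decrease along the roads used by
  $p$, and strictly increases along the saturated ones. This
  gives~\ref{it:J3} and, with~\eqref{eq:P1}, also~\ref{it:J1}. If $v$
  and $w$ lie in the same cell, \ref{it:J1} shows that every junction
  $z$ visited between them satisfies $v\leadsto z\leadsto w$,
  proving~\ref{it:J2}. Finally, if $W$ is closed and~\textbf{(B)}
  holds, then $c(\partial^-W)=c(\partial^+W)=\sigma(\partial^+W)$.
  Hence $s(\partial^-W)=\sigma(\partial^+W)-\sigma(\partial^-W)$, and
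  the conservation of vehicles gives~\ref{it:J4}.
\end{proof}

Call a population \emph{active} if its origin and its destination lie
in different cells. By~\ref{it:J1} and~\ref{it:J2}, any other
population uses no saturated road and never leaves its cell. Since
$\Sat\neq\emptyset$, some population is active. Let
$X_1,\ldots,X_\kappa$ be the cells containing origins of active
populations, numbered so that $X_i\subseteq R(X_j)$ implies $i\leq j$.
Let $\delta_j>0$ be the total size of the active populations starting
in $X_j$, and set
\begin{displaymath}
  \Delta_0=0\,,\qquad
  \Delta_j=\delta_1+\cdots+\delta_j\,,\qquad
  \Delta=\Delta_\kappa\,.
\end{displaymath}

Reversing all roads and exchanging origins with destinations changes
neither the class of the network, nor $\rho$, nor the equilibria. We
may thus assume from the start that there are $k$ origins, so that
$1\leq\kappa\leq k$. By Lemma~\ref{lem:limit}, each existence
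statement follows once we show that, when $\rho<1$, a jam forces
$\rho$ to be at least the corresponding threshold.

\begin{proofof}{Theorem~\ref{thm:B}}
  Every unsaturated road leaving $X_j$ enters the closed set
  $W=R(X_j)\setminus X_j$. A population starting in $W$ and ending
  outside it is active. Hence, by~\ref{it:J4},
  \begin{equation}
    \label{eq:slack}
    s(\partial^+X_j)\leq s(\partial^-W)
    \leq\sum_{i\neq j\colon X_i\subseteq R(X_j)}\delta_i
    \leq\Delta_{j-1}\,.
  \end{equation}
  By~\ref{it:J2}, $\sigma(\partial^+X_j)\leq\Delta$. Adding these two
  estimates and using~\eqref{eq:cut},
  \begin{displaymath}
    \delta_j\leq\rho\;c(\partial^+X_j)\leq\rho\,(\Delta+\Delta_{j-1})\,,
    \qquad\mbox{that is,}\qquad
    \Delta+\Delta_j\leq(1+\rho)\,(\Delta+\Delta_{j-1})\,.
  \end{displaymath}
  Iterating for $j=1,\ldots,\kappa$, we obtain
  \begin{equation}
    \label{eq:main}
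    2\leq(1+\rho)^\kappa\leq(1+\rho)^k\,,
  \end{equation}
  which proves the existence statement.

  For $k\geq2$, Lemma~\ref{lem:queue} and \S~\ref{subsec:B} give a
  network with no fluid Nash equilibrium and $\rho\leq2^{1/k}-1$.
  Equality holds by~\eqref{eq:main}. For $k=1$, any network with
  $\rho=1$ has no fluid state.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:T}}
  Items~\ref{it:T3} and~\ref{it:T4} follow from Lemma~\ref{lem:queue},
  \S~\ref{subsec:T2} and \S~\ref{subsec:Tk}.

  For the other two, consider a jam with $k\leq2$ and $\rho<1$.
  By~\eqref{eq:main}, $\kappa=2$. By~\eqref{eq:slack},
  \begin{equation}
    \label{eq:alt}
    X_1\mbox{ is closed,}
    \qquad\mbox{and}\qquad
    X_2\mbox{ is closed or }X_1\subseteq R(X_2)\,.
  \end{equation}

  \paragraph{Claim~1: $\rho\geq1/2$.}
  If $X_2$ is closed, then
  $\delta_j\leq\rho\,\sigma(\partial^+X_j)\leq\rho\,\Delta$ for
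  $j=1,2$, and it suffices to add these two inequalities.

  Otherwise, let $\mathcal B$ be the set of the roads from $X_1$ to
  the complement of $R(X_2)$. By~\ref{it:J1}, a population starting in
  $X_2$ can leave $X_1$ only along $\mathcal B$, and never enters
  $R(X_2)$ from outside. By~\ref{it:J2}, a population starting in
  $X_1$ never enters $X_1$. Hence the reverses of the roads in
  $\mathcal B$ are empty, and~\ref{it:J4} gives
  $c(\mathcal B)\leq s(\partial^-X_1)\leq\delta_1$. Therefore,
  \begin{displaymath}
    c(\partial^+X_1)=\sigma(\partial^+X_1)
    \leq\delta_1+c(\mathcal B)\leq2\,\delta_1\,,
  \end{displaymath}
  and~\eqref{eq:cut} proves the Claim, hence~\ref{it:T2}.\claimend

  From now on $m=2$, so both populations are active and start in
  different cells. Apply~\eqref{eq:alt}, distinguishing whether or not
  the cell in which the larger population starts is closed. We can
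  name the populations $p$ and $q$ so that the cell $X$ of $\Or_p$ is
  closed and
  \begin{equation}
    \label{eq:cases}
    \mbox{either}\quad d_q\leq d_p\,,
    \qquad\mbox{or}\quad d_p\leq d_q\ \mbox{ and }\ \Or_q\leadsto\Or_p\,.
  \end{equation}
  Set $y=\eta^q(\partial^+X)$. Population $p$ leaves $X$ exactly once
  and never enters it, so~\eqref{eq:cut} gives
  \begin{equation}
    \label{eq:first}
    d_p\leq\rho\,(d_p+y)\,.
  \end{equation}
  In particular $y>0$. Thus $\pi_q$, which is constant on $X$
  by~\eqref{eq:P1}, is finite there. Define
  \begin{displaymath}
    W=\left\{v\colon\pi_q(v)\leq\pi_q(\Or_p)\right\}
    \qquad\mbox{and}\qquad
    z=\eta^p(\partial^-W)\,.
  \end{displaymath}
  The set $W$ contains $X$ and $\Or_q$, and is closed
  by~\eqref{eq:P1}. By~\eqref{eq:P2}, $q$ never enters $W$ from
  outside, and every road along which $q$ leaves $X$, being saturated,
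  also leaves $W$. Since $y>0$, it follows that $\De_q\notin W$ and
  $\eta^q(\partial^+W)=d_q$.

  \paragraph{Claim~2: $d_p+d_q\leq\rho\,(d_p+d_q+z)$.}
  If $\De_p\notin W$, take $\mathcal A=\partial^+W$, so that
  $\eta^p(\mathcal A)=d_p+z$. If $\De_p\in W$, take
  $\mathcal A=\partial^+X\cup\partial^+W$; now
  $\eta^p(\partial^+W)=z$, so that $\eta^p(\mathcal A)\leq d_p+z$. In
  both cases $\eta^q(\mathcal A)=d_q$, all the roads in $\mathcal A$
  are saturated, and every route of either population meets
  $\mathcal A$. Apply~\eqref{eq:cut}.\claimend

  \paragraph{Claim~3: $y+z\leq d_q$.}
  Let $\mathcal B$ be the set of the roads in $\partial^+W$ whose
  reverse is used by $p$, so that $c(\mathcal B)\geq z$. These roads
  are saturated and, by~\ref{it:J3}, not used by $p$. Hence
  $\eta^q(\mathcal B)\geq z$. None of them starts in $X$, because $p$
  never enters $X$. The roads in $\partial^+W$ that start in $X$ carry
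  a further amount $y$ of population $q$. Thus
  $y+z\leq\eta^q(\partial^+W)=d_q$.\claimend

  \paragraph{Claim~4: If $\Or_q\leadsto\Or_p$, then $y+z\leq d_p$.}
  Let $Y$ be the cell of $\Or_q$. Here $\pi_q(\Or_p)=0$, so that
  $W=R(Y)$. The set $W'=W\setminus Y$ is closed and contains $X$, but
  not $\Or_q$. By~\ref{it:J4}, $s(\partial^-W')\leq d_p$.

  Let $\mathcal B$ be the set of the roads from $W'$ to the complement
  of $W$ that start in $X$ or are used by $p$. Their reverses are
  empty: $q$ never enters $W$, $p$ never enters $X$, and~\ref{it:J3}
  applies. Hence $c(\mathcal B)\leq s(\partial^-W')\leq d_p$.

  On the other hand, $\eta^q(\mathcal B)\geq y$. Along a route used by
  $p$, each entrance into $W$ is preceded by its own exit from $W$,
  along a saturated road. By~\ref{it:J1}, this road does not start in
  $Y$, since $W=R(Y)$. So it belongs to $\mathcal B$, and
  $\eta^p(\mathcal B)\geq z$. Thus
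  $y+z\leq c(\mathcal B)\leq d_p$.\claimend

  In both the cases in~\eqref{eq:cases}, Claims~3 and~4 give
  $y+z\leq\min\{d_p,d_q\}\leq(2\,d_p+d_q)/3$. Adding~\eqref{eq:first}
  to Claim~2,
  \begin{displaymath}
    2\,d_p+d_q\leq\rho\,(2\,d_p+d_q+y+z)
    \leq\frac43\,\rho\,(2\,d_p+d_q)\,.
  \end{displaymath}
  Hence $\rho\geq3/4$, proving~\ref{it:T1}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:S}}
  Under~\textbf{(S)} the relation $\leadsto$ is symmetric, so the set
  $\mathcal A_j$ of the roads with exactly one end point in $X_j$
  consists of saturated roads. By~\ref{it:J2}, a route used by an
  active population contains at most two roads of $\mathcal A_j$, and
  exactly one if it starts in $X_j$. By~\eqref{eq:cut},
  $\delta_j\leq\rho\,(2\Delta-\delta_j)$. Summing over $j$ gives
  $1\leq\rho\,(2\kappa-1)\leq\rho\,(2k-1)$.

  For $k\geq2$, the network in \S~\ref{subsec:S} therefore has
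  $\rho=1/(2k-1)$, and Lemma~\ref{lem:queue} applies to it. For $k=1$,
  take any network with $\rho=1$.
\end{proofof}

\begin{remark}
  \label{rem:imbalance}
  The existence statement in Theorem~\ref{thm:B} survives an imbalance
  that is small compared with the populations. On any network of one
  way roads, set
  \begin{displaymath}
    b=\sum_v\max\left\{0,\,c(\partial^-\{v\})-c(\partial^+\{v\})\right\}
    \qquad\mbox{and}\qquad d=\min_pd_p\,.
  \end{displaymath}
  Under \textup{\textbf{(C)}}, a fluid Nash equilibrium exists if
  $(1+\rho)^k<1+d/(d+b)$.
\end{remark}

Indeed, $c(\partial^-W)\leq c(\partial^+W)+b$ for all $W$, so the
bounds in~\ref{it:J4} and~\eqref{eq:slack} increase by $b$. The same
iteration yields $2\Delta+b\leq(1+\rho)^k(\Delta+b)$, and
$\Delta\geq d$.

\begin{remark}
  \label{rem:atomic}
  Let \textup{\textbf{(Q)}} hold and, as in~\cite{ORS}, let each
  population be a single player minimizing its total cost
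  $\sum_h\eta^p_h\,\tau^p_h$. The existence statements in
  Theorems~\ref{thm:B}, \ref{thm:T} and~\ref{thm:S} hold also for this
  game.
\end{remark}

Indeed, the marginal costs $a^p_h/s_h+a^p_h\,\eta^p_h/s_h^2$, extended
by $+\infty$ where $s_h\leq0$, satisfy~\textbf{(C)}. For these costs,
\eqref{eq:VI} is the first order condition of player $p$, and it is
sufficient because the total cost of $p$ is convex in $\eta^p$.

\section{Conclusions}
\label{sec:concl}

On general networks, populations that value roads differently may
block each other at an arbitrarily low utilization. When the network
is balanced and all paths are open, a margin of spare capacity
depending only on the number of origins restores an equilibrium with
finite costs. Our results concern existence: they do not exclude that
other equilibria, with infinite costs, are also present.

Three cases remain open on two way roads. With $k\geq3$ origins, we
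only know that the threshold lies in $[2^{1/k}-1,\,1/k]$. With two
origins, it is $3/4$ for two populations and $1/2$ for four, and we do
not know it for three. With two populations, we do not know whether a
fluid equilibrium always exists when $\rho$ equals $3/4$.

\end{document}
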